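\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\cL}{{\cal L}}
\newcommand{\VMT}{{\rm VMT}}
\numberwithin{equation}{section}

\title{A Short Proof of Dual Attainment in Multi-Period Multi-Asset\\ Martingale Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the dual attainment theorem of Che, Lim and Sun for martingale optimal transport with any number of assets and periods, under the original hypotheses. Irreducible marginals remain in convex order when their densities are slightly perturbed. By the Hahn--Banach theorem, this gives a global weighted $L^1$ bound on the static part of every subhedge, modulo affine functions. One application of Koml\'os' theorem then produces the optimal static positions, and the optimal trading strategy is a pointwise cluster point of the approximating strategies.
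\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) computes the extreme prices of a derivative over all martingale models with given marginal laws. Its dual problem asks for the best hedge made of European options and dynamic trading. That the two problems have the same value follows from standard convex duality. Whether an optimal hedge exists, the question of \emph{dual attainment}, is harder, because hedges of nearly optimal cost have no evident compactness.

Che, Lim and Sun \cite[Theorem 3.1]{CLS} prove dual attainment for $d$ assets and $N$ dates when the marginals of each asset are irreducible; see also Lim's earlier preprint \cite{Lim23}. Their proof attaches convex potentials on $\R^d$ to a maximizing sequence and controls them by a compactness theorem from \cite{Lim16}. It derives local $L^1$ bounds, applies Koml\'os' theorem along an exhaustion, and renormalizes the potentials. It then builds the trading strategy from iterated convex envelopes and verifies replication by a nested Fatou argument.

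\paragraph{Contributions.}
We prove the same theorem without convex potentials or envelopes. The argument rests on two observations.
\begin{itemize}
\item A subhedge is a subhedge in every martingale model, including models with slightly different marginals. Irreducibility supplies enough such models to bound its static part in one fixed $L^1$ space. This replaces the compactness theorem, the local bounds and the diagonal extraction.
\item Once the static parts converge, the trading strategies are pointwise bounded. An adapted cluster point of them subhedges and replicates at once, so no limit has to be exchanged with an integral.
\end{itemize}
The outside inputs are the absence of a duality gap and the theorems of Strassen and Koml\'os, all also used in \cite{CLS}, together with textbook functional analysis. None of them involves irreducibility.

\paragraph{Organization.}
Section~\ref{sec:lit} places the argument in the literature, and Section~\ref{sec:form} fixes the setting. Section~\ref{sec:main} states the theorem and the intermediate results. Section~\ref{sec:concl} concludes, and all proofs are in Section~\ref{sec:proofs}.

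\subsection{Related Literature}\label{sec:lit}

Duality for MOT in discrete time goes back to \cite{BHP}; the version we use is from \cite{Z,EGLO}. Attainment under irreducibility was obtained for one asset and two dates in \cite{BJ,BNT}. It was extended to several dates in \cite{NST}, to several assets in \cite{Lim16}, and to both in \cite{Lim23,CLS}. The recent paper \cite{CDLS} adds finitely many traded claims and relies on the construction of \cite{CLS}.

Several ideas below have precedents. Applying Koml\'os' theorem to a normalized maximizing sequence is the plan of \cite{BNT,Lim16,CLS}. Beiglb\"ock, Nutz and Touzi \cite[proof of Lemma 3.3]{BNT} observed, in order to describe polar sets, that suitable small pieces can be removed from an irreducible pair without destroying the convex order. Our Lemma~\ref{lem:stable} is a uniform version of their observation. Bounding multipliers by perturbing the constraints is classical in convex programming. Carlier, Malamut and Sylvestre \cite{CMS} use this principle for two compactly supported marginals satisfying a nondegeneracy condition, and relate irreducibility to stability of the convex order under $W_\infty$ perturbations. We perturb densities instead, which needs neither of these assumptions. Our selection of the trading strategy is a variant of the measurable subsequence argument of Kabanov and Stricker \cite{KS}; see \cite{BN,NWZ} for related closedness results. Passing from summable duality gaps to almost sure convergence is a familiar device in classical optimal transport.

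\section{Problem Formulation}\label{sec:form}

\subsection{Marginals and Martingale Transports}

Write $[n]=\{1,\dots,n\}$. A price path is $x=(x_1,\dots,x_N)$ with $x_t=(x_{t,i})_{i\in[d]}\in\R^d$, and we set $\bar x_t=(x_1,\dots,x_t)$ and $\Delta x_t=x_{t+1}-x_t$. We are given probability measures $\mu=(\mu_{t,i})_{t\in[N],i\in[d]}$ on $\R$ with finite first moments. Let $\VMT(\mu)$ be the set of laws $\pi$ on $\R^{Nd}$ under which the coordinate process $X$ is a martingale and $X_{t,i}$ has law $\mu_{t,i}$ for all $t,i$.\footnote{The martingale property refers to the natural filtration of $X$, as in \cite{EGLO,CDLS}. The displayed definition in \cite{CLS} conditions on $X_t$ only, but the pricing identity (2.5) there, with path-dependent strategies, requires the natural filtration.} For a cost $c:\R^{Nd}\to\R$, the primal problem is
\[
P(c):=\inf_{\pi\in\VMT(\mu)}\E_\pi[c].
\]

For finite measures on $\R$ with finite first moments, the convex order $\alpha\preceq_c\beta$ means that $\int f\,d\alpha\le\int f\,d\beta$ for all convex $f$. The potential function of $\alpha$ is $u_\alpha(k)=\int|y-k|\,d\alpha(y)$.

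\begin{definition}
A pair of probability measures $\alpha\preceq_c\beta$ is \emph{irreducible} if the open set $I=\{u_\alpha<u_\beta\}$ is an interval and $\alpha(I)=1$. The sequence $(\mu_{t,i})_{t\in[N]}$ is irreducible if each pair $(\mu_{t,i},\mu_{t+1,i})$, $t<N$, is irreducible. We denote the interval of this pair by $I_{t,i}$.
\end{definition}

\subsection{The Dual Problem}

For a family $\phi=(\phi_{t,i})$ of functions and a family $\nu=(\nu_{t,i})$ of measures on $\R$, put
\[
\phi^\oplus(x)=\sum_{t,i}\phi_{t,i}(x_{t,i}),\qquad \nu(\phi)=\sum_{t,i}\int\phi_{t,i}\,d\nu_{t,i}.
\]
A \emph{portfolio} $(\phi,h)$ consists of Borel functions $\phi_{t,i}:\R\to\R\cup\{-\infty\}$ and $h_t:\R^{td}\to\R^d$, with $h_N\equiv0$. Its payoff is
\[
S_{\phi,h}(x)=\phi^\oplus(x)+\sum_{t<N}h_t(\bar x_t)\cdot\Delta x_t .
\]
Let $\Psi$ be the convex set of portfolios with $\phi_{t,i}\in L^1(\mu_{t,i})$, with $h$ bounded, and with $S_{\phi,h}\le c$ on $\R^{Nd}$. The dual problem is to maximize $\mu(\phi)$ over $\Psi$. If $h$ is bounded and $\phi_{t,i}\in L^1(\nu_{t,i})$ for all $t,i$, the martingale property gives
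\begin{equation}\label{price}
\E_\pi[S_{\phi,h}]=\nu(\phi)\qquad\text{for all }\pi\in\VMT(\nu).
\end{equation}

Different portfolios can have the same payoff. Let $\cL$ be the vector space of families of affine functions $\ell_{t,i}(y)=a_{t,i}+b_{t,i}y$ such that
\[
\sum_{t,i}a_{t,i}=0\qquad\text{and}\qquad\sum_t b_{t,i}=0\quad\text{for each }i.
\]
For $\ell\in\cL$, summation by parts gives $\ell^\oplus(x)=\sum_{t<N}\theta_t\cdot\Delta x_t$ with the constant vectors $\theta_t=\sum_{s>t}b_s$. When the marginals increase in convex order, their means do not depend on $t$, so $\mu(\ell)=0$. Therefore
\begin{equation}\label{gauge}
(\phi,h)\quad\text{and}\quad(\phi-\ell,\,h+\theta)\quad\text{have the same payoff and the same dual value.}
\end{equation}

\section{Main Theoretical Results}\label{sec:main}

\subsection{Duality and Other Standard Facts}

We use the following published results.
\begin{itemize}
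\item[(F1)] \emph{Duality} \cite[Theorem 2.1]{EGLO}. If $\VMT(\mu)\neq\emptyset$ and $c\ge0$ is lower semicontinuous, then $P(c)$ is attained. It equals the supremum of $\mu(\phi)$ over those $(\phi,h)\in\Psi$ that are real-valued and continuous.
\item[(F2)] \emph{Convex order} \cite[Theorem 3.A.1]{SS}, \cite{St}. Two finite measures on $\R$ with equal masses and equal finite first moments satisfy $\alpha\preceq_c\beta$ if and only if $\int(y-k)^+d\alpha\le\int(y-k)^+d\beta$ for all $k\in\R$. Probability measures $\nu_1\preceq_c\dots\preceq_c\nu_N$ on $\R$ are the marginals of a martingale. Taking the assets independent, we get $\VMT(\nu)\neq\emptyset$ for any probability measures with $\nu_{t,i}\preceq_c\nu_{t+1,i}$ for all $t<N$ and all $i$.
\item[(F3)] \emph{Koml\'os' theorem} \cite{K}. A bounded sequence in $L^1$ of a finite measure has a subsequence whose Ces\`aro means converge almost everywhere to a finite limit.
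\end{itemize}

\subsection{Main Result: Dual Attainment}

\begin{theorem}[{\cite[Theorem 3.1]{CLS}}]\label{main}
Assume that $(\mu_{t,i})_{t\in[N]}$ is irreducible for every $i\in[d]$. Let $c:\R^{Nd}\to\R$ be lower semicontinuous, with $|c|\le v^\oplus$ for some continuous functions $v_{t,i}\in L^1(\mu_{t,i})$. Then there is a portfolio $(\phi,h)$, not necessarily in $\Psi$, such that each $\phi_{t,i}$ is finite $\mu_{t,i}$-a.s.\ and
\begin{align}
S_{\phi,h}(x)&\le c(x)\quad\text{for all }x\in\R^{Nd},\label{sub}\\
S_{\phi,h}(x)&=c(x)\quad\text{$\pi$-a.s., for every minimizer $\pi$ of }P(c).\label{rep}
\end{align}
\end{theorem}

Applied to $-c$, the theorem gives the superhedging statement for the maximization problem with an upper semicontinuous payoff.

It is necessary to allow portfolios outside $\Psi$, as is well known \cite{BJ,BNT}. For a quick example, take $(d,N)=(1,2)$, centered Gaussian marginals with variances $1$ and $2$, and $c=(x_2-x_1)^2$. Every martingale transport costs $1$, and the Gaussian one has a positive density, so \eqref{rep} holds Lebesgue-a.e. Subtracting this identity at two suitable values of $x_2$ shows that $h_1(x_1)+2x_1$ is a.e.\ constant. Thus $h_1$ is unbounded.

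\subsection{Outline of the Proof and Approximating Dual Maximizers}

From now on the hypotheses of Theorem~\ref{main} are in force. Replacing $v_{t,i}$ by $|v_{t,i}|$, we assume $v_{t,i}\ge0$. The theorem is deduced from the existence of a well-behaved maximizing sequence.

\begin{proposition}\label{prop:conv}
There are real-valued $(\phi_n,h_n)\in\Psi$ with $\mu(\phi_n)\to P(c)$ such that
\begin{itemize}
\item[(a)] $\phi_{t,i,n}$ converges $\mu_{t,i}$-a.s.\ to a finite limit, for all $t,i$;
\item[(b)] $S_{\phi_n,h_n}\to c$ $\pi$-a.s., for every minimizer $\pi$ of $P(c)$.
\end{itemize}
\end{proposition}

Property (b) holds as soon as the duality gaps are summable. Property (a) comes from Koml\'os' theorem and the following estimate.

\begin{lemma}\label{lem:bound}
There is a Borel function $w:\R\to(0,\frac12]$, depending only on $\mu$, such that every $(\phi,h)\in\Psi$ satisfies
\begin{equation}\label{bound}
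\inf_{\ell\in\cL}\ \sum_{t,i}\int|\phi_{t,i}-\ell_{t,i}|\,w\,d\mu_{t,i}\ \le\ 2\mu(v)-\mu(\phi).
\end{equation}
\end{lemma}

By the Hahn--Banach theorem, the left side of \eqref{bound} is the change in the price of $\phi$ under a perturbation of the marginals that keeps their masses and means aligned. The next lemma shows that the perturbed marginals still come from a martingale. The perturbed price is then bounded above, because $(\phi,h)$ is a subhedge.

\begin{lemma}\label{lem:stable}
For an irreducible pair $\alpha\preceq_c\beta$ there is a Borel function $w:\R\to(0,\frac12]$ with the following property. If $f,g$ are Borel, $|f|,|g|\le w$, and the measures $(1+f)\alpha$ and $(1+g)\beta$ have equal masses and equal first moments, then $(1+f)\alpha\preceq_c(1+g)\beta$.
\end{lemma}

Finally, we need a cluster point of the strategies $h_n$ that does not look into the future. The lexicographically largest one has this property, and it is given by a formula.

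\begin{lemma}\label{lem:select}
Let $(z_n)$ be a bounded sequence in $\R^q$. Define successively, for $j=1,\dots,q$,
\begin{equation}\label{select}
z^*_j=\inf_{p\in\N}\ \limsup_{n\to\infty}\Big(z_{n,j}-p\sum_{k<j}|z_{n,k}-z^*_k|\Big).
\end{equation}
Then a subsequence of $(z_n)$ converges to $z^*$.
\end{lemma}

\section{Conclusion}\label{sec:concl}

Dual attainment reduces to a stability property of the convex order on the line, and the numbers of assets and dates enter only through notation and finite inductions. Semicontinuity of $c$ and continuity of $v$ are used only to invoke (F1). The same proof therefore applies to any Borel cost with $|c|\le v^\oplus$, $v_{t,i}\in L^1(\mu_{t,i})$, for which $P(c)$ is the supremum of $\mu(\phi)$ over real-valued $(\phi,h)\in\Psi$.

\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Since $\alpha$ and $\beta$ have the same mass and mean,
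\begin{equation}\label{gap}
\delta(k):=\tfrac12\big(u_\beta(k)-u_\alpha(k)\big)=\int(y-k)^+\,d(\beta-\alpha)=\int(k-y)^+\,d(\beta-\alpha).
\end{equation}
The function $\delta$ is continuous, positive on $I$ and zero elsewhere. Fix $k_0\in I$ and define
\[
e_k(y)=\begin{cases}(y-k)^+,&k\ge k_0,\\ (k-y)^+,&k<k_0,\end{cases}
\qquad\qquad W(y)=\sup_{k\in I}\frac{e_k(y)}{\delta(k)} .
\]
The function $W$ is lower semicontinuous, hence Borel.

We claim that $\alpha$ and $\beta$ are concentrated on $B:=\overline I\cap\{W<\infty\}$. If $y\in I$, only the $k$ between $k_0$ and $y$ contribute to $W(y)$, and $\delta$ has a positive minimum there. So $I\subset B$, and $\alpha(B)=1$. Suppose $I$ has a finite right endpoint $r$. From $\delta(r)=0$ and $\alpha([r,\infty))=0$ we get $\beta((r,\infty))=0$. If $\beta(\{r\})>0$, then for $k_0\le k<r$,
\[
\frac{\delta(k)}{e_k(r)}\ \ge\ \beta(\{r\})-\alpha((k,r))\ \longrightarrow\ \beta(\{r\})>0\qquad\text{as }k\uparrow r .
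\]
The positive continuous function on the left is thus bounded away from zero on $[k_0,r)$, and so $r\in B$. A finite left endpoint is treated symmetrically, and the claim follows.

Set $w=1/(2+2W)$ on $B$ and $w=\frac12$ elsewhere. Then $e_kw\le\delta(k)/2$ on $B$ for every $k\in\R$. For $k\in I$ this follows from the definition of $W$, and for $k\notin I$ it holds because $e_k$ vanishes on $\overline I$. Hence, if $|f|,|g|\le w$,
\[
\int e_k\,(1+g)\,d\beta-\int e_k\,(1+f)\,d\alpha\ \ge\ \delta(k)-\int e_k\,w\,d(\alpha+\beta)\ \ge\ 0 .
\]
If the two perturbed measures have equal masses and first moments, we may replace $e_k(y)$ on the left by $(y-k)^+$, since the difference is affine in $y$. Now apply (F2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
Let $w$ be the minimum of $\frac12$ and the finitely many weights that Lemma~\ref{lem:stable} assigns to the pairs $(\mu_{t,i},\mu_{t+1,i})$. Let $\lambda$ be the finite measure on $[N]\times[d]\times\R$ that equals $w\mu_{t,i}$ on the copy of $\R$ indexed by $(t,i)$. The left side of \eqref{bound} is the distance from $\phi$ to $\cL$ in $L^1(\lambda)$.

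By the Hahn--Banach theorem, some linear functional $\Lambda$ on $L^1(\lambda)$ of norm at most one vanishes on $\cL$ and satisfies $\Lambda(\phi)={\rm dist}(\phi,\cL)$. Since the dual of $L^1(\lambda)$ is $L^\infty(\lambda)$,
\[
\Lambda(\psi)=\sum_{t,i}\int\psi_{t,i}\,f_{t,i}\,d\mu_{t,i}\qquad\text{for some Borel functions with }|f_{t,i}|\le w .
\]
Put $\nu_{t,i}=(1+f_{t,i})\mu_{t,i}$. Then $\frac12\mu_{t,i}\le\nu_{t,i}\le2\mu_{t,i}$, and $\nu(\ell)=\mu(\ell)+\Lambda(\ell)=0$ for all $\ell\in\cL$. Taking $\ell$ with only two nonzero entries, $1$ and $-1$, shows that all the $\nu_{t,i}$ have the same mass $m>0$. Taking the entries $y$ and $-y$ at $(t,i)$ and $(t+1,i)$ shows that $\nu_{t,i}$ and $\nu_{t+1,i}$ have the same first moment.

Lemma~\ref{lem:stable} now gives $\nu_{t,i}\preceq_c\nu_{t+1,i}$, so by (F2) there is $\pi\in\VMT(\nu/m)$. Integrating $S_{\phi,h}\le c\le v^\oplus$ against $m\pi$ and using \eqref{price}, we get $\nu(\phi)\le\nu(v)\le2\mu(v)$. Therefore
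\[
{\rm dist}(\phi,\cL)=\Lambda(\phi)=\nu(\phi)-\mu(\phi)\le2\mu(v)-\mu(\phi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
By (F2), $\VMT(\mu)\ne\emptyset$, so $|P(c)|\le\mu(v)<\infty$. Apply (F1) to $c+v^\oplus\ge0$ and subtract $v$ from the static positions. This gives real-valued $(\phi_n,h_n)\in\Psi$ with $0\le P(c)-\mu(\phi_n)\le2^{-n}$. For any minimizer $\pi$, \eqref{price} yields
\[
\E_\pi\Big[\sum_n\big(c-S_{\phi_n,h_n}\big)\Big]=\sum_n\big(P(c)-\mu(\phi_n)\big)<\infty .
\]
The summands are nonnegative, so (b) holds.

By Lemma~\ref{lem:bound} and \eqref{gauge}, we can make $(\phi_n)$ bounded in $L^1(\lambda)$ without changing any payoff or dual value. By (F3), the Ces\`aro means of a subsequence converge $\lambda$-a.e.\ to a finite limit. As $w>0$, they satisfy (a). Replace $(\phi_n,h_n)$ by the Ces\`aro means of the portfolios along this subsequence. These lie in $\Psi$ by convexity. Both (b) and $\mu(\phi_n)\to P(c)$ persist, because subsequences and Ces\`aro means preserve the limit of a convergent real sequence.
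\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $C_0$ be the nonempty compact set of cluster points of $(z_n)$. We show by induction that $C_j=\{y\in C_0: y_k=z_k^*\text{ for all }k\le j\}$ is nonempty. Suppose $C_{j-1}\ne\emptyset$, and let $M=\max\{y_j:y\in C_{j-1}\}$. The $\limsup$ in \eqref{select} equals
\[
\max_{y\in C_0}\Big(y_j-p\sum_{k<j}|y_k-z_k^*|\Big)\ \ge\ M ,
\]
so $z_j^*\ge M$. A maximizer $y^p$ satisfies $y^p_j\ge z_j^*$ and $\sum_{k<j}|y^p_k-z_k^*|\le{\rm diam}(C_0)/p$. Any cluster point $y$ of $(y^p)_p$ therefore lies in $C_{j-1}$ and satisfies $z_j^*\le y_j\le M\le z_j^*$. Thus $y\in C_j$. For $j=q$ we obtain $z^*\in C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $(\phi_n,h_n)$ from Proposition~\ref{prop:conv}. Let $A_{t,i}$ be the Borel set where $\phi_{t,i,n}$ has a finite limit, intersected with $I_{t,i}$ if $t<N$. Then $\mu_{t,i}(A_{t,i})=1$. Define $\phi_{t,i}$ as this limit on $A_{t,i}$ and as $-\infty$ elsewhere. Put $A_t=\prod_iA_{t,i}$ and $\bar A_t=A_1\times\dots\times A_t$.

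Let $t<N$. By \eqref{gap}, $\mu_{t+1,i}$ charges both $(-\infty,k)$ and $(k,\infty)$ for every $k\in I_{t,i}$. So every point of $A_{t,i}$ lies strictly between two points of $A_{t+1,i}$. Consequently, every $x_t\in A_t$ lies in the interior of a box whose $2^d$ vertices belong to $A_{t+1}$.

\emph{The strategies are pointwise bounded.} Let $G_{t,n}(\bar x_t)=\sum_{s<t}h_{s,n}(\bar x_s)\cdot\Delta x_s$. Since $G_{N,n}\le c-\phi_n^\oplus$, we have $\sup_nG_{N,n}<\infty$ at each point of $\bar A_N$. Suppose that $\sup_nG_{t+1,n}<\infty$ at each point of $\bar A_{t+1}$, and fix $\bar x_t\in\bar A_t$. The affine functions
\[
y\mapsto G_{t+1,n}(\bar x_t,y)=G_{t,n}(\bar x_t)+h_{t,n}(\bar x_t)\cdot(y-x_t)
\]
are bounded above, uniformly in $n$, at the vertices of the box around $x_t$. The same bound holds on the whole box, hence on a ball of some radius $\rho>0$ centered at $x_t$. That is,
\begin{equation}\label{hbound}
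\sup_n\big(G_{t,n}(\bar x_t)+\rho\,|h_{t,n}(\bar x_t)|\big)<\infty .
\end{equation}
In particular $\sup_nG_{t,n}<\infty$ at each point of $\bar A_t$. By backward induction, \eqref{hbound} holds for all $t<N$ and $\bar x_t\in\bar A_t$, with $\rho$ depending on the point.

Now fix $x\in\bar A_N$ and go forward in time. If the sequences $(h_{s,n}(\bar x_s))_n$ are bounded for all $s<t$, then so is $(G_{t,n}(\bar x_t))_n$, and \eqref{hbound} shows that $(h_{t,n}(\bar x_t))_n$ is bounded. The induction starts because $G_{1,n}=0$. Hence
\[
z_n(x)=\big(h_{1,n}(\bar x_1),\dots,h_{N-1,n}(\bar x_{N-1})\big)\in\R^{(N-1)d}
\]
is a bounded sequence.

\emph{Passage to the limit.} Let $z^*(x)$ be the cluster point given by Lemma~\ref{lem:select}. In \eqref{select}, the $t$-th block of $d$ coordinates of $z^*(x)$ is obtained by countably many operations from the first $t$ blocks of the vectors $z_n(x)$. It is therefore a real-valued Borel function of $\bar x_t\in\bar A_t$ alone. Call it $h_t(\bar x_t)$, and set $h_t=0$ off $\bar A_t$.

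For each $x\in\bar A_N$ we have $\phi_n^\oplus(x)\to\phi^\oplus(x)$, and $z_n(x)\to z^*(x)$ along a subsequence depending on $x$. So
\[
S_{\phi,h}(x)\ \text{ is a cluster point of }\ \big(S_{\phi_n,h_n}(x)\big)_n .
\]
All terms of this sequence are at most $c(x)$, and $S_{\phi,h}=-\infty$ off $\bar A_N$. This proves \eqref{sub}. If $\pi$ is a minimizer, then $\pi(\bar A_N)=1$, and by Proposition~\ref{prop:conv}(b) the whole sequence converges to $c(x)$ for $\pi$-almost every $x$. This proves \eqref{rep}.
\end{proof}

\end{document}
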